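# THE CONSTRAINED AVERAGE VALUES OF ONE ERGODIC QUEUE WITH COMPUTABLE RATIONAL DATA ARE EXACTLY THE COMPUTABLE REALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what can be computed for denumerable continuous-time Markov decision processes (CTMDP) with constrained average criteria when the Slater condition is dropped. The models have finite action sets, computable rational data and feasible constraints, and they satisfy drift and irreducibility conditions. For one queue with finitely many phases and possibly unbounded rates and costs, we prove that the optimal value and some optimal stationary policy are computable, by an algorithm depending on the model. Conversely, every computable real is the optimal value of an M/M/1 queue with 22 controlled phases, level-independent data and one constraint. Moreover, every computable sequence over a finite alphabet can be read, level by level, from the unique optimal stationary policy of such a queue. Hence no computable convergence rate for finite models, however slow, holds for all these queues. With two queues, the optimal value and all feasible stationary policies can be noncomputable.

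**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; Slater condition; computability

**2000 Mathematics Subject Classification** 90C40; 60J27; 03D80

## 1 Introduction

Controlled queues and populations usually have infinitely many states, and they are solved numerically through finite models. A convergence theorem justifies this practice only in part. To obtain even one correct digit of the optimal value, one must know when the finite model is large enough. It is therefore important to know which optimal values and policies can be computed at all, and how slowly finite models may approach them.

For discrete-time constrained problems, finite approximations were developed in [1,15]. In continuous time, [14] treats unconstrained problems, [9] constrained discounted problems, and Zhang and Xiong [18] constrained average problems. The error bound in [18] is proportional to a bound on the Lagrange multipliers, which comes from the Slater condition. That condition fails for equality constraints, and whenever one optimizes a second criterion among the policies optimal for a first. The optimal value then depends on which actions are *exactly* tied, and approximating a difference does not reveal whether it is zero.

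Algorithmic questions for a single controlled queue have been studied without constraints under the name of one-counter Markov decision processes [6]. Their termination values can be approximated [5], and the exact threshold problems are at least as hard as the Positivity problem for linear recurrences [13]. Periodic and aperiodic optimal strategies of the special case of solvency games are studied in [8]. For uncontrolled walks with several queues, undecidability results are given in [7].

Here we keep the drift and irreducibility conditions of [18] and drop the Slater condition. We assume finite action sets, computable rational data and feasible constraints. There are three results.

1. For one queue, the optimal value and an optimal stationary policy are always computable (Theorem 4.1). The main step is a rank argument which decides exact ties.
2. Nothing more can be said about the value. Every computable real occurs, already for a level-independent M/M/1 queue with 22 phases and one constraint (Theorem 4.2). Under the Slater condition the finite models of such a queue converge exponentially fast (Lemma 3.2). Without it they can violate any prescribed computable rate (Corollary 4.1).
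3. The first result fails for two queues (Theorem 4.3).

To our knowledge, neither half of this characterization was known. In Theorem 4.2 the optimal action at queue length $x$ displays the $x$-th term of a given computable sequence, however long that term takes to compute. The computation takes place at much higher levels, and the optimality equation carries the answer back down.

The form of the result is modelled on the characterization of entropies of shifts of finite type in [10]. We use facial reduction [4] and computable points of convex sets [11]. Signed linear recursions were encoded in optimality equations in [2,13]. Testing an equality by a square is familiar from probabilistic automata [3], and our telescoping sums are related to the sawtooth expansion of the parabola used in [17]. Theorem 4.3 adapts the counter machine method of [7].

Section 2 describes the models. Section 3 contains the auxiliary lemmas, and Section 4 states and proves the main results.

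## 2 The Models

**Notation** Let $\mathbb N_0:=\{0,1,\dots\}$. A real number is *computable* if some algorithm approximates it to any requested accuracy. A real function is computable if one algorithm does this for all arguments. A sequence over a finite alphabet is computable if some algorithm returns its $x$-th term on input $x$.

We consider the model
$$\mathcal M:=\{S,\ (A(i),i\in S),\ q(\cdot|i,a),\ r(i,a),\ (c^l(i,a),d^l,1\le l\le p),\ o\}.$$
The state space is $S=\mathbb N_0^k\times\Phi$, where $k\in\{1,2\}$ is the *number of queues* and $\Phi$ is a finite set of *phases*. The *level* of a state is its total queue length, and $L_n$ is the set of states of level $n$. The initial state $o$ lies in $L_0$.

The rates $q$ are conservative. A transition changes the level, and each queue, by at most one. Any model on $\mathbb N_0$ with bounded jumps becomes a one-queue model when consecutive states are grouped. We write $Q_ah(i):=\sum_jq(j|i,a)h(j)$.

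Throughout, the sets $A(i)$ are finite and nonempty, and all data are rational. We assume that some algorithm, given $i$, lists $A(i)$ and the exact values of $q(\cdot|i,a)$, $r(i,a)$ and $c^l(i,a)$. A *submodel* is obtained by shrinking the sets $A(i)$ in a computable way.

The model is *homogeneous* if its actions, rewards, costs and rates of given increments depend only on the phase and on which queues are empty. A homogeneous model is specified by finitely many rational numbers.

Policies are randomized Markov policies, and $\xi_t$ is the state process, both as in [18]. The reward $J^0(\pi)$ is the lower limit of the expected time averages of $r$. The cost $J^l(\pi)$ is the upper limit of those of $c^l$. A policy is *feasible* if $J^l(\pi)\le d^l$ for $1\le l\le p$, and
$$J^*:=\sup\{J^0(\pi):\pi\text{ is feasible}\}.$$
Let $\Pi^s$ be the set of randomized stationary policies, and let $\mathbb F=\prod_iA(i)$ be the compact set of deterministic ones. A policy $\varphi\in\Pi^s$ is *computable* if the function $\varphi(a|i)$ is computable.

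**Assumption 2.1** There are a computable function $w\ge1$ with $\omega_n:=\min_{L_n}w\to\infty$, a finite set $C$, and constants $\rho,\kappa,\eta,M_0>0$ such that:

(a) $Q_aw^2\le-\rho w^2+\kappa I_C$ and $Q_aw^{2+\eta}\le-\rho w^{2+\eta}+\kappa$ for all states and actions;

(b) $|q(i|i,a)|$, $|r(i,a)|$ and $|c^l(i,a)|$ are at most $M_0w(i)$;

(c) the process is irreducible under every $\varphi\in\Pi^s$.

**Remark 2.1** Apart from the computability of $w$, these are the conditions placed on the original model by Assumptions 2.1, 3.1 and 3.3 of [18]. They pass to submodels. We do not assume the *Slater condition*, which asks for a policy satisfying all constraints strictly.

**Definition 2.1** The class $\mathcal Q$ consists of the homogeneous one-queue models with 22 phases and the following dynamics. The level is an uncontrolled M/M/1 queue with arrival rate 1 and service rate 3. The phase changes only when the level jumps. The new phase is drawn from a strictly positive distribution, which may depend on the action.

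Every model in $\mathcal Q$ satisfies Assumption 2.1 with $w=(11/10)^{\text{level}}$ and $\eta=1$. Indeed, $Q_a\theta^x=\theta^x(\theta-1)(1-3/\theta)$ at each level $x\ge1$. Under every policy, the stationary probability of level $x$ is $\frac23\,3^{-x}$.

## 3 Preliminary Results

We first collect known facts. See [14, Theorems 2.5, 2.11 and 3.20] and [18, Remark 3.2 and Lemmas 3.4, 3.5 and 4.1]. Below, $u(i,\varphi)$ is the mean of $u(i,\cdot)$ under $\varphi(\cdot|i)$.

**Lemma 3.1** *Suppose that Assumption 2.1 holds, and let $|u(i,a)|\le Kw(i)$.*

(i) *Each $\varphi\in\Pi^s$ has a strictly positive invariant distribution $\mu^\varphi$, and $\mu^\varphi(w^2)\le\kappa/\rho$. Put $\tilde\mu^\varphi(i,a):=\mu^\varphi(i)\varphi(a|i)$. The long-run average of $u$ is $J(u,\varphi):=\tilde\mu^\varphi(u)$, and it is continuous in $\varphi$. There are $\alpha,\beta>0$, independent of $u$ and $\varphi$, with*
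$$|E_i^\varphi u(\xi_t,\varphi)-J(u,\varphi)|\le\beta Ke^{-\alpha t}w(i).\tag{3.1}$$

(ii) *The set $\{\tilde\mu^\varphi:\varphi\in\Pi^s\}$ is convex. For every policy there is a stationary policy with no smaller reward and no larger costs.*

(iii) *Let $g:=\min_\varphi J(u,\varphi)$. There is a function $h$, with $h(o)=0$ and $h/w$ bounded, such that the gaps*
$$\Delta(i,a):=u(i,a)+Q_ah(i)-g$$
*satisfy $\min_a\Delta(i,a)=0$ for all $i$.*

We use two consequences. First, $\mu^\varphi(w^2)<\infty$ gives $J(u,\varphi)=g+\tilde\mu^\varphi(\Delta)$. Hence
$$\varphi\text{ minimizes }J(u,\cdot)\iff\varphi\text{ uses only actions with zero gap}.\tag{3.2}$$
Second, by (3.1) the function
$$h^\varphi(i):=\int_0^\infty\big[E_i^\varphi u(\xi_t,\varphi)-E_o^\varphi u(\xi_t,\varphi)\big]\,dt$$
is $O(w)$ uniformly in $\varphi$, and it solves the Poisson equation for $\varphi$. By Dynkin's formula, $h^\varphi=h$ for every minimizer $\varphi$.

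Let $\mathcal M_n$ be the finite model on the levels at most $n$, in which jumps to level $n+1$ are redirected to $o$. It is unichain, so a linear program solves it. The next lemma is a routine quantitative form of [18, Theorem 4.1], included for comparison.

**Lemma 3.2** *Let $\mathcal M$ be homogeneous and feasible, and let Assumption 2.1 hold.*

(i) *With the bounds relaxed to $d^l+1/n$, the optimal values of $\mathcal M_n$ converge to $J^*$.*

(ii) *Under the Slater condition, the optimal values of $\mathcal M_n$ with the original bounds converge exponentially fast. Thus $J^*$ can be computed within $2^{-m}$ in time polynomial in $m$.*

**Proof** Let $\bar q$ bound the total jump rates. Fix $\varphi\in\Pi^s$ and $u\in\{r,c^1,\dots,c^p\}$. Let $Q$ and $Q_n$ be the generators under $\varphi$ in $\mathcal M$ and $\mathcal M_n$, and let $\mu_n$ be invariant for $Q_n$.

Since $Q_nw^2\le-\rho w^2+\kappa+\bar qw^2(o)$, the numbers $\mu_n(w^2)$ are bounded. The function $(Q_n-Q)h^\varphi$ vanishes below level $n$. It is $O(w)$ on $L_n$, by Assumption 2.1(a) and the Cauchy–Schwarz inequality. The Poisson equation therefore gives
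$$\mu_n(u(\cdot,\varphi))-J(u,\varphi)=\mu_n\big((Q_n-Q)h^\varphi\big)=O(1/\omega_n).$$

Let $\tau$ be the hitting time of $C$, and let $n_0$ be the highest level in $C$. For $i\in L_n$ with $n>n_0$, the drift condition and Jensen's inequality give
$$w^2(i)\ge E_ie^{\rho\tau}\ge e^{\rho(n-n_0)/\bar q}.$$
So the errors above are bounded, uniformly in $\varphi$, by an exponentially small $\epsilon_n$.

Let $v(t)$ be the optimal value of $\mathcal M$ with bounds $d^l+t$. The corresponding value of $\mathcal M_n$ lies between $v(t-\epsilon_n)-\epsilon_n$ and $v(t+\epsilon_n)+\epsilon_n$. Compactness of $\Pi^s$ gives $v(t)\downarrow v(0)$ as $t\downarrow0$, which proves (i). Under the Slater condition the concave function $v$ is finite, hence Lipschitz, near $0$. This proves (ii). □

The next three lemmas prepare Theorem 4.1. Their algorithms may contain finitely many constants depending on the model. A *cylinder* is a subset of $\mathbb F$ defined by fixing the actions below some level.

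**Lemma 3.3** *Suppose that Assumption 2.1 holds, and let $u$ be computable with $|u|\le Kw$.*

(i) *Given $i$ and $\epsilon>0$, one can find $M$ such that, for all $\varphi\in\Pi^s$, both $J(u,\varphi)$ and $h^\varphi(i)$ can be computed within $\epsilon$ from the restriction of $\varphi$ to the levels below $M$.*

(ii) *The number $g$ and the function $h$ are computable. One can also compute sets $\mathbb F_1\supseteq\mathbb F_2\supseteq\cdots$, each a finite union of cylinders, whose intersection is the set $\mathbb F^*$ of deterministic minimizers.*

**Proof** (i) By (3.1) it suffices to approximate $E_i^\varphi u(\xi_t,\varphi)$ for $t$ in a known interval $[0,T]$. Put $W:=w^2(i)+\kappa T$. The drift condition gives $E_i^\varphi w^2(\xi_t)\le W$. It also shows that a higher level $M$ is reached by time $T$ with probability at most $W/\omega_M^2$.

By the Cauchy–Schwarz inequality, killing the process at level $M$ changes the expectation by at most $KW/\omega_M$. The killed expectation is given by a finite matrix exponential.

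(ii) By (i), $g$ is approximated by a minimum over finitely many cylinders. Start with $\mathbb F_0=\mathbb F$. At stage $t$, approximate $g$ and $J(u,f)$ within $2^{-t}$, and discard the cylinders on which the two approximations differ by more than $2^{1-t}$. Exactly the minimizers survive all stages. By compactness,
$$\text{every open set containing }\mathbb F^*\text{ contains some }\mathbb F_t.\tag{3.3}$$

To compute $h(i)$, search for $t$ such that the $\epsilon$-approximations of $h^f(i)$, $f\in\mathbb F_t$, lie within $2\epsilon$ of one another. Such a $t$ exists by (3.3), applied to the policies that agree with a minimizer below level $M$. Each of these approximations is then within $3\epsilon$ of $h(i)$. □

Lemma 3.3 lets us recognize positive gaps. For one queue, zero gaps can be recognized as well.

**Lemma 3.4** *Consider a one-queue model satisfying Assumption 2.1. Let $u=\sum_{l=1}^m\lambda_lu^l$, where the $\lambda_l$ are computable reals and the $u^l$ are exactly computable rational-valued functions that are $O(w)$. Then some algorithm decides, given $(i,a)$, whether $\Delta(i,a)=0$.*

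**Proof** Let $f\in\mathbb F$ and $N<M$, and let $\tau_M$ be the hitting time of level $M$. For states $i$ of level at most $N$ and phases $j$, put
$$H^f_{N,M}(i,j):=P_i^f\big(\xi_{\tau_M}=(M,j)\big),\qquad U^f_{N,M}(i):=E_i^f\int_0^{\tau_M}\big(u(\xi_t,f)-g\big)\,dt.$$
By irreducibility, these quantities are obtained from nonsingular finite linear systems, which involve $f$ only below level $M$. Thus $H^f_{N,M}$ is a known rational matrix. The entries of $U^f_{N,M}$ are known rational combinations of $\lambda_1,\dots,\lambda_m,g$. For $f\in\mathbb F^*$, Dynkin's formula gives
$$h_{\le N}=U^f_{N,M}+H^f_{N,M}\,h(M,\cdot),\tag{3.4}$$
where $h_{\le N}$ is the restriction of $h$ to the levels at most $N$.

The rank of $H^f_{N,M}$ is at most $|\Phi|$. It is nondecreasing in $N$, because increasing $N$ adds rows. It is nonincreasing in $M$, because level $M$ is reached before level $M+1$, so that $H^f_{N,M+1}$ is $H^f_{N,M}$ times a square matrix. Define
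$$k^*:=\max_{f\in\mathbb F^*,\ N\ge0}\ \lim_{M\to\infty}\operatorname{rank}H^f_{N,M},$$
and let the maximum be attained at $(f_0,N_0)$.

Let $V$ be the vector space over $\mathbb Q$ generated by $\lambda_1,\dots,\lambda_m$, $g$ and the entries of $h_{\le N_0}$. These are finitely many computable reals. Choose a basis among them. We give the algorithm $k^*$, $N_0$, this basis and the rational coordinates of the generators. We do not give it $f_0$.

Given $(i,a)$, take $N\ge N_0$ above the level of $i$. The sets
$$O_M:=\{f\in\mathbb F:\operatorname{rank}H^f_{N,M}\le k^*\},\qquad M>N,$$
are computable finite unions of cylinders. They increase with $M$, and they cover $\mathbb F^*$ by the definition of $k^*$. By compactness and (3.3), a search finds $t$ and $M$ with $\mathbb F_t\subseteq O_M$. For this $M$,
$$k^*\le\operatorname{rank}H^{f_0}_{N_0,M}\le\operatorname{rank}H^{f_0}_{N,M}\le k^*.\tag{3.5}$$

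Now list all choices $f$ of actions below level $M$ for which $H^f_{N_0,M}$ and $H^f_{N,M}$ have equal rank. For each one, compute a rational matrix $R^f$ with $H^f_{N,M}=R^fH^f_{N_0,M}$, and form the vector
$$U^f_{N,M}+R^f\big(h_{\le N_0}-U^f_{N_0,M}\big).$$
Its entries lie in $V$ and have known coordinates. By (3.5), the restriction of $f_0$ is on the list. By (3.4), applied with $N$ and with $N_0$, its vector is exactly $h_{\le N}$.

Substituting these vectors for $h$ in the definition of $\Delta(i,a)$ gives a finite list of elements of $V$, with known coordinates, which contains $\Delta(i,a)$. The coordinates show which elements are nonzero. Compute a rational $\epsilon>0$ smaller than the absolute values of all the nonzero ones. Then either $\Delta(i,a)=0$ or $\Delta(i,a)>\epsilon$, and Lemma 3.3(ii) tells us which. □

**Lemma 3.5** *Under the conditions of Lemma 3.4, put $\mathbf J(\varphi):=(J(u^l,\varphi))_{l\le m}$ and $\mathcal R:=\mathbf J(\Pi^s)$. Let $y$ be a computable point of $\mathcal R$. There is a submodel which retains every $\varphi\in\Pi^s$ with $\mathbf J(\varphi)=y$, and whose own set $\mathcal R$ has $y$ in its relative interior.*

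**Proof** The set $\mathcal R$ is convex and compact. By Lemma 3.3(i), the function $g(\lambda):=\min_{z\in\mathcal R}\langle\lambda,z\rangle$ is computable. So is the point $y_0\in\mathcal R$ given by the policy that chooses actions uniformly.

Suppose that $y$ is not in the relative interior of $\mathcal R$. Then some functional $\langle\lambda,\cdot\rangle$ is nonconstant on $\mathcal R$ and is minimized at $y$. It is not minimized at $y_0$, since otherwise all gaps would vanish by (3.2) and the functional would be constant. Hence, for a large integer $K$, the set
$$\Lambda:=\{\lambda\in[-K,K]^m:\ g(\lambda)=\langle\lambda,y\rangle,\ \langle\lambda,y_0-y\rangle=1\}$$
is nonempty. It is convex, and it is the zero set of a nonnegative computable function.

Such a set has a computable point [11]; we recall the argument. Its projection on the first coordinate is an interval. A nondegenerate interval contains a rational number. A degenerate one is the unique zero of the computable function obtained by minimizing over the other coordinates, and so is computable. Fix this first coordinate and repeat.

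Take a computable $\lambda\in\Lambda$, and keep only the actions with zero gap for $\sum_l\lambda_lu^l$. By Lemma 3.4 this defines a submodel. By (3.2) it retains every $\varphi$ with $\mathbf J(\varphi)=y$, and its set $\mathcal R$ is a proper face of the old one. The dimension drops, so at most $m$ such steps are needed. □

The last two lemmas prepare Theorem 4.2. The first turns a two-sided linear recursion into an optimality equation.

**Lemma 3.6** *Let $A$ be finite. For $a\in A$, let $F_a:\mathbb R^{22}\to\mathbb R^{11}$ and $G_a:\mathbb R^{22}\to\mathbb R$ be linear maps with rational coefficients of absolute value at most $1/100$. Let $(v_x)_{x\ge0}$ be a bounded sequence in $\mathbb R^{11}$ with $v_0$ rational, and put $\bar v_x:=(v_{x-1},v_{x+1})$. Suppose that there are $a_x\in A$ such that, for all $x\ge1$,*
$$v_x=F_{a_x}\bar v_x,\qquad G_a\bar v_x-G_{a_x}\bar v_x>\|F_a\bar v_x-v_x\|_\infty\quad(a\ne a_x).\tag{3.6}$$
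*Then there is a model in $\mathcal Q$, with action set $A$ at positive levels, and a cost $c$, such that*
$$\min_\varphi J(c,\varphi)=\frac83\sum_{x\ge1}3^{-x}G_{a_x}\bar v_x.$$
*The only stationary minimizer takes action $a_x$ in every state of level $x\ge1$.*

**Proof** Let $\Phi$ consist of the 22 signed unit coordinate vectors of $\mathbb R^{11}$. If $\|m\|_\infty<1/11$, then $\psi\mapsto\frac1{22}+\frac12\langle m,\psi\rangle$ is a strictly positive distribution on $\Phi$ with mean $m$.

For a phase $\psi$ and an action $a$, define $m^+,m^-\in\mathbb Q^{11}$ by the identity
$$\langle m^+,v^+\rangle+3\langle m^-,v^-\rangle=4\langle\psi,F_a(v^-,v^+)\rangle+4G_a(v^-,v^+).$$
Their entries have absolute value at most $8/100<1/11$. At a positive level, draw the new phase with mean $m^+$ after an arrival and with mean $m^-$ after a service. At level 0 there is one action, and the phase after an arrival is uniform.

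Put $c(0,\psi):=\langle\psi,v_0\rangle$, and let $c:=0$ at positive levels. Consider the bounded function $h(x,\psi):=\langle\psi,v_x\rangle$. At level 0 we have $c+Qh=0$. At level $x\ge1$,
$$c+Q_ah=4G_{a_x}\bar v_x+4\big[\langle\psi,F_a\bar v_x-v_x\rangle+G_a\bar v_x-G_{a_x}\bar v_x\big].$$
By (3.6), the bracket is zero for $a=a_x$ and positive otherwise.

Integrate against $\tilde\mu^\varphi$. The integral of $Q_ah$ vanishes, level $x$ has mass $\frac23\,3^{-x}$, and every state has positive mass. Both assertions follow. □

A *FIFO automaton* has a finite set of control states and stores a nonempty word over a finite alphabet. Its current *instruction* is the pair formed by the control state and the first letter. In one step it deletes that letter, enters a new control state and appends a nonempty word. The new state and the appended word are determined by the instruction. An instruction may be labelled with a symbol, which it is then said to *announce*.

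**Lemma 3.7** *Let $(b_x)_{x\ge1}$ be a computable sequence of digits in $\{0,\dots,\ell-1\}$. There is a FIFO automaton which announces a symbol $\star$ at infinitely many steps $t_1<t_2<\cdots$ and has the following properties, where $t_0:=0$ and $I_k:=\{t_k+1,\dots,t_{k+1}\}$.*

(i) *The instruction at a step in $I_k$ determines the parity of $k$.*

(ii) *No digit is announced during $I_0$. The digits announced during $I_{k+1}$ are, in order, $b_{t_{k+1}},b_{t_{k+1}-1},\dots,b_{t_k+1}$.*

**Proof** We first recall how a FIFO automaton simulates a Turing machine $T$ with a one-way infinite tape. Write a configuration of $T$ as $y_1\cdots y_L$, where one letter carries the state of $T$ and $y_L$ is an unmarked blank $\sqcup$. Put $y_0=y_{L+1}=\#$. The next configuration is $y_1'\cdots y_L'\sqcup$, where $y_j'=R(y_{j-1},y_j,y_{j+1})$ for a fixed rule $R$.

The automaton keeps the last two letters read, $(y,y')$, as its control state. On reading $y''$, it appends $R(y,y',y'')$ if $y'\ne\#$, and it appends $\sqcup\#$ otherwise. In $L+1$ steps it passes from control state $(\#,y_1)$ and word $y_2\cdots y_L\#$ to control state $(\#,y_1')$ and word $y_2'\cdots y_L'\sqcup\#$.

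Suppose that some noninitial states of $T$ announce symbols. Let an instruction announce a symbol when its letter carries such a state. The automaton then repeats the announcements of $T$ in order. One more control bit records the parity of the number of earlier announcements of $\star$, which gives (i).

By the recursion theorem, a Turing machine may use its own description [16, Section 6.1]. So $T$ may use the description of the automaton just built from it. Let $T$ first announce $\star$, and then do the following for $k=0,1,\dots$:

- Simulate the automaton up to its $(k+1)$-st announcement of $\star$, and record $t_k$ and $t_{k+1}$.
- Compute and announce $b_{t_{k+1}},\dots,b_{t_k+1}$.
- Announce $\star$.

Each simulation ends, because $T$ has already announced $\star$ exactly $k+1$ times when that simulation begins. This gives (ii). □

## 4 The Main Results

**Theorem 4.1** *Let $\mathcal M$ be a one-queue model as in Section 2 which satisfies Assumption 2.1 and has a feasible policy. Then $J^*$ is a computable real, and $\mathcal M$ has a computable optimal stationary policy.*

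**Proof** By Lemma 3.1, an optimal stationary policy exists, and we may work within $\Pi^s$.

We first turn the constraints into equalities. Choose a positive integer $K$ larger than all the numbers $d^l-J^l(\varphi)$. Add to each action a component $z\in\{0,K\}^p$, whose only effect is to add $z_l$ to $c^l$. A stationary policy of $\mathcal M$ is feasible exactly when it is the marginal of a stationary policy of the enlarged model with $J^l=d^l$ for all $l$. Taking marginals preserves rewards and computability. So it suffices to treat the constraint $\mathbf J(\varphi)=d$, where $\mathbf J:=(J^1,\dots,J^p)$.

By Lemma 3.5 we may assume that $d$ is in the relative interior of $\mathbf J(\Pi^s)$. The concave function $y\mapsto\max\{J^0(\varphi):\mathbf J(\varphi)=y\}$ then has a supergradient at $d$. Hence, for some integer $K'$,
$$J^*=\min_{\lambda\in[-K',K']^p}\ \max_{\varphi\in\Pi^s}\big[J^0(\varphi)+\langle\lambda,\mathbf J(\varphi)-d\rangle\big].$$
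The inner maximum is a computable Lipschitz function of $\lambda$, by Lemma 3.3. Therefore $J^*$ is computable.

Now apply Lemma 3.5 to the functions $(r,c^1,\dots,c^p)$ and the computable point $y=(J^*,d)$. In the resulting submodel, $y$ lies in the relative interior of the performance set $\mathcal R$.

Policies with rational probabilities at finitely many states and uniform probabilities elsewhere are computable. Their performance vectors are dense in $\mathcal R$. So there are such policies $\varphi_1,\dots,\varphi_n$ whose vectors are affinely independent and contain $y$ in their convex hull. These vectors are computable by Lemma 3.3, and hence so are the barycentric coordinates $\theta_1,\dots,\theta_n$ of $y$. Put
$$\varphi^*(a|i):=\frac{\sum_k\theta_k\tilde\mu^{\varphi_k}(i,a)}{\sum_k\theta_k\mu^{\varphi_k}(i)}.$$
The denominator is positive, and Lemma 3.3(i), applied to indicator functions, shows that $\varphi^*$ is computable. Its occupation measure is $\sum_k\theta_k\tilde\mu^{\varphi_k}$. Its performance vector is therefore $(J^*,d)$. □

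**Theorem 4.2** (i) *Let $(b_x)_{x\ge1}$ be a computable sequence in $\{0,\dots,\ell-1\}$. There is a model in $\mathcal Q$, whose actions at positive levels are pairs of integers $(\iota,b)$, and a cost $c$ with the following properties. The minimal average cost is rational. Exactly one stationary policy attains it, and this policy is deterministic and chooses $b=b_x$ in every state of level $x\ge1$.*

(ii) *Every computable real is the optimal value of a feasible model in $\mathcal Q$ with one constraint. Consequently, the optimal values of the models in Theorem 4.1 are exactly the computable reals.*

**Proof** (i) Take the automaton of Lemma 3.7, and let $\iota_x$ be its instruction at step $x$. If it has $n$ control states, number them $0,\dots,n-1$ and number its letters $0,n,2n,\dots$. We identify an instruction with the sum of its state and its letter, an integer in $\{0,\dots,D-1\}$.

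The actions are all pairs $a=(\iota,b)$ with $0\le\iota<D$ and $0\le b<\ell$. Put $a_x:=(\iota_x,b_x)$. Let $B\ge4\max\{D,\ell^2\}$ be a large integer, and set
$$\gamma:=3B^{-2},\qquad\delta:=B^{-2}/3,\qquad[W]:=\sum_jW_jB^{-j}\ \text{ for a word }W.$$
Constants in $O(\cdot)$ depend only on $D$ and $\ell$.

We shall apply Lemma 3.6. The vector $v_x$ consists of a *clock block* with five coordinates and two *stack blocks* with three coordinates each. The clock runs upward through the levels, and the stacks run downward. The map $G_a$ is the sum of a clock part and a stack part.

*Step 1: the clock.* Code a configuration with control state $z$ and word $W$ by
$$(s,e):=\big(z/B+[W],\ B^{1-|W|}\big)\in[0,\tfrac14]\times(0,1].$$
Let $(s_x,e_x)$ be the code after $x$ steps. If instruction $\iota$ enters state $z_\iota$ and appends the word $W_\iota$, put
$$(s',e')=T_\iota(s,e):=\big(Bs-\iota+z_\iota/B+e[W_\iota],\ B^{1-|W_\iota|}e\big).$$
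Then $T_\iota(s_{x-1},e_{x-1})$ is the sum of $(\iota_x-\iota,0)$ and the code of a configuration. That configuration is obtained by deleting the first letter, entering $z_\iota$ and appending $W_\iota$. Hence, at the point $(s_{x-1},e_{x-1})$,
$$(s',e')=(s_x,e_x)\ \text{ if }\iota=\iota_x,\qquad|s'|\ge\tfrac34\ \text{ if }\iota\ne\iota_x.\tag{4.1}$$

Let $P(s,e):=(1,s,e,se,e^2)$. Expanding the products gives a rational matrix $X_\iota$ and a rational row vector $Y_\iota$, both with entries $O(B)$, such that
$$P(s',e')=X_\iota P(s,e),\qquad s'^2-B^2s^2=Y_\iota P(s,e).$$
The clock block of $v_x$ is $\gamma^xP(s_x,e_x)$. Write $\zeta$ for the clock block of the argument $v^-$. The clock block of $F_a(v^-,v^+)$ is $\gamma X_\iota\zeta$, and the clock part of $G_a(v^-,v^+)$ is $6\gamma Y_\iota\zeta$.

*Step 2: the stacks.* Number the stacks 0 and 1. Under the action $(\iota,b)$, the stack whose number is the parity bit of $\iota$ is *popped*. The other stack is *reset* if $\iota$ announces $\star$, *pushes* $j$ if $\iota$ announces the digit $j$, and is *idle* otherwise.

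Let $(y_1,y_2,y_3)$ be a stack's block in the argument $v^+$. Its block in $F_a(v^-,v^+)$ is
$$\begin{array}{ll}
\text{reset:}&(\gamma\zeta_1/B,\ 0,\ 0),\\[2pt]
\text{idle:}&\delta\,(y_1,\ y_2,\ y_3),\\[2pt]
\text{push }j:&\delta\,\big(y_1,\ (y_2+jy_1)/B,\ y_3/B^2+(2jy_2+j^2y_1)/B\big),\\[2pt]
\text{pop:}&\delta\,(y_1,\ By_2-by_1,\ 0).
\end{array}$$
The stack part of $G_a$ is $6\delta(By_3-2Bby_2+b^2y_1)$, evaluated on the popped stack. All coefficients of $F_a$ and $G_a$ are $O(1/B)$, so their absolute values are at most $1/100$ for large $B$.

For $x\ge1$, define the stack blocks by $v_x=F_{a_x}\bar v_x$. This is possible because each stack is reset at arbitrarily high levels, and a reset does not use $v_{x+1}$. Let the stack blocks of $v_0$ be zero. Together with (4.1), this gives the first condition in (3.6).

Follow the stack numbered $k\bmod2$ downward from level $t_{k+2}$, where it is reset. By Lemma 3.7, it pushes $b_{t_k+1},\dots,b_{t_{k+1}}$, in this order, as we descend through $I_{k+1}$. It is then popped once at each level of $I_k$. So the digit on top when level $x\in I_k$ is reached is $b_x$, and the stack is empty after level $t_k+1$.

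Let $\sigma_x:=[W]$, where $W$ is the content of this stack, top first, after the operation at level $x$. Then $0\le\sigma_x\le\ell/B\le\frac14$. By downward induction, the stack's block in $v_x$ is
$$\nu_x(1,\sigma_x,B\sigma_x^2)\quad(x\in I_{k+1}),\qquad\nu_x(1,\sigma_x,0)\quad(x\in I_k).$$
Here $\nu_x=\gamma^x/B$ at the reset and $\nu_x=\delta\nu_{x+1}$ below it. Stack 1 on $I_0$ has the first form, with $\sigma_x=0$. In all cases $0<\nu_x\le\gamma^x/B$ and $B\sigma_x^2\le1$. Thus the stack blocks of $v_x$ have norm at most $\gamma^x/B$, and $(v_x)$ is bounded.

For $x\in I_k$ and $a=(\iota_x,b)$, the stack part of $G_a\bar v_x$ equals
$$6\nu_x\big[(\sigma_x+b_x-b)^2-\chi_xB^2\sigma_{x+1}^2\big],\tag{4.2}$$
where $\chi_x=0$ if $x=t_{k+1}$ and $\chi_x=1$ otherwise. We have used $B\sigma_{x+1}=b_x+\sigma_x$.

*Step 3: the inequality in* (3.6). First let $\iota\ne\iota_x$. Take $s'$ as in (4.1), and put $Z:=\max\{1,|s'|\}$. The clock part of $G_a\bar v_x-G_{a_x}\bar v_x$ is
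$$6\gamma^x(s'^2-s_x^2)\ge6\gamma^x\big(s'^2-\tfrac1{16}\big)\ge3Z\gamma^x.$$
The clock block of $F_a\bar v_x-v_x$ has norm at most $2Z\gamma^x$. All stack terms on both sides are $O(\gamma^x/B)$. So the inequality holds for all $x$ once $B$ is large.

Next let $\iota=\iota_x$ and $j:=b_x-b\ne0$. Only the second coordinate of the popped block changes, so $\|F_a\bar v_x-v_x\|_\infty=\nu_x|j|$. By (4.2),
$$G_a\bar v_x-G_{a_x}\bar v_x=6\nu_x(j^2+2j\sigma_x)\ge3\nu_x|j|>\nu_x|j|.$$

*Step 4: the minimal cost.* The clock parts contribute to $\sum_x3^{-x}G_{a_x}\bar v_x$ the telescoping sum
$$6\sum_{x\ge1}B^{-2x}\big(s_x^2-B^2s_{x-1}^2\big)=-6s_0^2.$$
For the stack parts, note that $3^{-x}\nu_xB^2=3^{-x-1}\nu_{x+1}$ for $x\in I_k$. By (4.2), their contribution over $I_k$ telescopes to $6\cdot3^{-x}\nu_x\sigma_x^2$ at $x=t_k+1$. This is zero, because the stack is then empty.

Lemma 3.6 now proves (i), with minimal cost $-16s_0^2\in\mathbb Q$.

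(ii) A computable real can be written as $n_0+\sum_{x\ge1}b_x3^{-x}$, with an integer $n_0$ and a computable sequence $b_x\in\{0,1,2\}$. For a rational number the digits are eventually periodic. For an irrational number, each digit is determined by a sufficiently good approximation.

Take the model of (i) with the constraint $J^1\le-16s_0^2$ on the cost $c^1:=c$. Let $r:=n_0$ at level 0 and $r:=n_0+\frac32b$ at positive levels. Exactly one stationary policy is feasible. By Lemma 3.1(ii),
$$J^*=n_0+\sum_{x\ge1}\frac23\,3^{-x}\cdot\frac32\,b_x=n_0+\sum_{x\ge1}b_x3^{-x}.$$
The last assertion follows from Theorem 4.1. □

We now return to finite models. The algorithm in part (i) below may, for example, return the optimal value of $\mathcal M_n$ with bounds $d^l+1/n$, and return 0 if that problem is infeasible. For feasible models these values converge, by Lemma 3.2(i).

**Corollary 4.1** (i) *Let an algorithm return a rational number $\mathcal A(\mathcal M,n)$ for every $\mathcal M\in\mathcal Q$ and every $n$. Let $(\epsilon_n)$ be a computable sequence of positive rationals tending to 0. Then some feasible $\mathcal M\in\mathcal Q$ with one constraint satisfies*
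$$\limsup_{n\to\infty}\frac{|\mathcal A(\mathcal M,n)-J^*|}{\epsilon_n}=\infty.$$

(ii) *Let $N(x)\ge x$ be a computable integer function. Fix an algorithm which, for each unconstrained $\mathcal M\in\mathcal Q$, returns an optimal deterministic stationary policy $f_n$ of $\mathcal M_n$. Then some such $\mathcal M$ has a unique optimal stationary policy, and $f_{N(x)}$ differs from it on level $x$ for infinitely many $x$.*

**Proof** (i) List the models of $\mathcal Q$ effectively as $\mathcal M^{(1)},\mathcal M^{(2)},\dots$, each occurring infinitely often. Start with the interval $E_1=[0,1]$.

Given $E_k$, find $n\ge k$ with $k\epsilon_n<|E_k|/6$. Let $E_{k+1}$ be a closed outer third of $E_k$ whose distance from $\mathcal A(\mathcal M^{(k)},n)$ is at least $|E_k|/6$. The intervals shrink to a computable real. By Theorem 4.2(ii), this real is the optimal value of a listed model. At every stage $k$ at which that model occurs, the ratio in the statement exceeds $k$.

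(ii) List in the same way the unconstrained models whose actions at positive levels are pairs $(\iota,b)$ with $b\in\{0,1\}$. Compute $f_{N(x)}$ for the $x$-th model. Let $b_x$ differ from the digit it chooses at level $x$ in a fixed phase. This sequence is computable. Apply Theorem 4.2(i) to it, with reward $-c$. The resulting model occurs infinitely often in the list. □

Part (ii) involves no constraint. Thus the convergence of optimal policies, as in [18, Theorem 4.2], can violate any given computable rate even when the optimal values converge exponentially fast.

Finally, the restriction to one queue in Theorem 4.1 cannot be removed.

**Theorem 4.3** *There is a feasible homogeneous two-queue model with one constraint, satisfying Assumption 2.1, in which $J^*$ is not computable and no feasible stationary policy is computable. In particular, no computable sequence approximates $J^*$ with computable error bounds tending to 0.*

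**Proof** Two-counter machines simulate Turing machines when the input $n$ is coded as $2^n$ [12, Chapter 14]. Hence there is a two-counter machine with state set $Z$, initial state $z_{\rm in}$ and halting states $z^0,z^1$ for which the disjoint sets
$$W_b:=\{x\ge0:\text{ from counters }(x+1,0)\text{ the machine halts in }z^b\},\qquad b=0,1,$$
are computably inseparable. That is, no decidable set contains one of them and misses the other. We may assume that every step changes exactly one counter by one, since an idle step can be replaced by an increment and a decrement.

Take two independent uncontrolled M/M/1 queues, each with arrival rate 1 and service rate 3. The phases are a symbol $\circ$ and the triples $(z,b,\sigma)\in Z\times\{0,1\}\times\{-1,1\}$. At each jump of the queues the phase is redrawn uniformly, with two exceptions.

- Suppose that the phase is $(z,b,\sigma)$, with $z$ nonhalting, and the jump is the move that the machine makes when its counters are the current queue lengths. Then $z$ is replaced by the next machine state, and $b,\sigma$ are kept.
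- In state $(x,0,\circ)$ the controller chooses $b\in\{0,1\}$. An arrival to the first queue then leads to phase $(z_{\rm in},b,1)$.

There are no other decisions. The reward is $b$ in state $(x,0,\circ)$, and the cost is $\sigma$ in the phases $(z^b,b,\sigma)$. Both vanish elsewhere. The constraint is $J^1\le0$.

In every state some arrival causes a redraw, and in a halting phase every jump does. So all stationary policies are irreducible. The drift conditions hold with $w=(11/10)^{\text{level}}$ and $\eta=1$, because the level rises at rate 2 and, when positive, falls at rate at least 3.

Let $u_b(x_1,x_2,z)\ge0$ be the expected cost before the next redraw, starting in phase $(z,b,1)$. This function is bounded, and it is positive exactly when the machine goes from $(x_1,x_2,z)$ to $z^b$. Put $h:=\sigma u_b$ in phase $(z,b,\sigma)$ and $h:=0$ in phase $\circ$. A uniform redraw gives $h$ mean zero. Therefore $c+Qh=0$ at all states except the decision states, where
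$$(c+Q_bh)(x,0,\circ)=u_b(x+1,0,z_{\rm in}).$$

Integrating against $\tilde\mu^\varphi$, we see that $\varphi$ is feasible exactly when it never chooses $b$ at a state $(x,0,\circ)$ with $x\in W_b$. Such policies exist because $W_0\cap W_1=\emptyset$. If one were computable, we could compute, for each $x$, an action to which it gives positive probability. This would separate $W_0$ from $W_1$.

The labels $b$ and $\sigma$ do not affect the other coordinates. So $m_x:=\mu^\varphi(x,0,\circ)>0$ does not depend on $\varphi$. By Lemma 3.3, the sequence $(m_x)$ and its sum are computable. Moreover,
$$J^*=\sum_{x\notin W_1}m_x.$$
If $J^*$ were computable, so would be $\sum_{x\in W_1}m_x$. We could then decide whether $x\in W_1$ by enumerating $W_1$ until the mass not yet listed is below $m_x$. This contradicts inseparability. □

**Remark 4.1** The algorithm of Theorem 4.1 contains finitely many constants that depend on the model, such as $k^*$, $N_0$ and the rational relations among the generators of $V$. We do not claim that these can be found from the data. The models of Theorem 4.2 have a fixed number of phases, but their number of actions depends on the sequence. For two queues we have shown that noncomputable values occur, but we have not characterized the set of all values.
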